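# BLIND DIVISIONS OF THE FACTOR SPACE AND LINEAR QUANTILE REGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted regression can be checked by cutting the factor space with a hyperplane and comparing the distributions of residuals on the two sides. Such a division may miss a whole hyperplane of errors in the coefficients. We ask for which random designs this happens to every division in a given proportion $\alpha:(1-\alpha)$. Let the law of the $p\ge3$ regressors give no mass to hyperplanes; no density and no moments are required. We prove that the designs in question are exactly those whose $\alpha$-quantile regressions are linear in every coordinate system. They are the elliptical laws if $\alpha=1/2$ and the normal laws otherwise. If moreover the mean is finite, these are the only designs that need $p$ such divisions to identify the slopes. For $p=2$ the characterization fails: we construct a non-elliptical density, without moments, all of whose median regressions are linear.

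**AMS Subject Classification:** 62H05, 62E10, 62J20, 52A20.

**Key words and phrases:** Diagnostics by division of data, conditional median, quantile regression, elliptical distribution, characterization of the normal law.

## INTRODUCTION

Víšek [13] proposed to choose among competing estimates of a regression model by dividing the data into two halves and measuring a distance between the two densities of residuals. He observed that the outcome depends on the division, and that a factor space of higher dimension may call for several divisions.

How much one division can see is decided by the design. Suppose that the regressors have a spherical law and that we cut through its centre. An error in the coefficients which is parallel to the cut changes both densities of residuals in the same way, so the comparison checks only one linear combination of the coefficients. For regressors uniform on a square, on the other hand, one suitably tilted cut detects every error (Example 1 below). This leads to the question: **for which designs does every division check only one linear combination?**

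We answer it for $p\ge3$ regressors whose law gives no mass to hyperplanes. The problem turns into one about conditional quantiles. Median regressions of an elliptical law are linear, a fact used in robust estimation (Croux et al. [5]). All quantile regressions of a normal law are linear as well. Theorem 1 proves the converses, and for the normal law a single level other than $1/2$ suffices.

Let us recall the closest results. For conditional *means* the characterization of elliptical laws is classical; see Vershik [12], Hardin [7] and Eaton [6]. Hardin also needs dimension at least three. Eaton's version underlies the tests of Albisetti, Balabdaoui and Holzmann [1]. These results require a finite mean, and they rest on the additivity of conditional expectation, which quantiles lack.

For conditional *medians*, Barnes, Dytso, Liu and Poor [3] showed that a signal observed in independent normal noise has a linear posterior median only if it is normal. They use a single regression but prescribe the noise. We use all regressions and prescribe no part of the law.

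Finally, the Bertrand–Brunn theorem (see Soltan [11]) says that a convex body is an ellipsoid if the midpoints of every family of parallel chords lie in a hyperplane. This is our median problem for uniform laws on convex bodies, and it holds in the plane too. Its extension to measures is true for $p\ge3$ by Theorem 1 and false for $p=2$ by Theorem 3.

## 1. BLIND DIRECTIONS

Consider the model with random carriers
$$Y=X\cdot\beta^0+e,$$
where $X\in R^p$ has law $\mu$ and $e$ is independent of $X$. An intercept is absorbed in $e$. Throughout the paper we assume that
$$\mu(H)=0\quad\text{for every affine hyperplane }H. \tag{1.1}$$
Fix $\alpha\in(0,1)$. An *$\alpha$-division* is given by a half-space $D=\{x:u\cdot x<c\}$ with $|u|=1$ and $\mu(D)=\alpha$.

A vector $\delta$ is *blind* for $D$ if $\delta\cdot X$ is independent of the event $\{X\in D\}$. The residual at $\beta=\beta^0-\delta$ is $e+\delta\cdot X$. If $\delta$ is blind, this residual has the same law in both parts. The converse holds whenever the characteristic function of $e$ is nonzero on a dense set.

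We use the functions of Koenker and Bassett [9],
$$\psi(s)=\alpha-I_{\{s<0\}},\qquad \varrho(s)=s\psi(s)=\max\{\alpha s,(\alpha-1)s\}.$$
We say that $X$ has *linear $\alpha$-quantile regressions* if for every $v\ne0$ there is an affine function $\ell_v$, strictly increasing along $v$, such that
$$E[\psi(\ell_v(X))\,g(X)]=0\quad\text{for all bounded Borel }g\text{ constant along }v. \tag{1.2}$$
In other words, in every linear coordinate system some affine function of the last $p-1$ coordinates is a conditional $\alpha$-quantile of the first. Clearly (1.2) extends to integrable $g$.

We write $P_v$ for the orthogonal projection onto $v^\perp$. A law is *elliptical* if it is an affine image of a rotation invariant law.

## 2. CHARACTERIZATION OF THE DESIGNS

**THEOREM 1.** *Let $p\ge3$ and assume* (1.1). *The following conditions are equivalent:*

(i) *For every $\alpha$-division the blind vectors contain a subspace of dimension $p-1$.*

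(ii) *$X$ has linear $\alpha$-quantile regressions.*

(iii) *Either $\alpha=1/2$ and $\mu$ is elliptical, or $\alpha\neq1/2$ and $\mu$ is normal.*

**Remark 1.** Assumption (1.1) guarantees that $\alpha$-divisions exist in all directions. It admits singular laws and arbitrarily heavy tails. Nothing is assumed about the dependence of $\ell_v$ on $v$. All three conditions are affine invariant.

We prepare the proof by several lemmas. They determine first the slopes of the functions $\ell_v$, then their intercepts, and finally the law.

**LEMMA 1.** *If all vectors of $v^\perp$ are blind for $\{u\cdot x<c\}$, then $u\cdot v\ne0$ and there are no other blind vectors. Moreover,* (i) *implies* (ii).

*Proof.* Put $s=u\cdot X-c$. If $\delta$ and $\delta+tu$ were both blind with $t\neq0$, then
$$E\,\psi(s)[\arctan(\delta\cdot X+ts)-\arctan(\delta\cdot X)]=0,$$
although the integrand has almost surely the strict sign of $t$. This proves the first statement.

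Under (i), each unit vector $u$ thus determines a unique unit vector $v(u)$ such that $u\cdot v(u)>0$ and $v(u)^\perp$ is blind. The choice of the quantile $c$ is irrelevant, since it changes $D$ by a null set. By the Cramér–Wold theorem, (1.2) holds for $v=v(u)$ and $\ell_v(x)=u\cdot x-c$.

By (1.1), the identity $E\,\psi(u\cdot X-c)g(P_vX)=0$, with $g$ bounded and continuous, passes to limits in $(u,c,v)$. The quantiles $c$ are bounded, so uniqueness shows that $v(\cdot)$ is continuous. Since $u\cdot v(u)>0$, this map of the sphere is homotopic to the identity, and hence onto. ∎

**LEMMA 2.** *Assume* (ii), *and let $H_v$ be the kernel of the linear part of $\ell_v$. For nonzero $v,w$ we have $w\in H_v$ if and only if $v\in H_w$.*

*Proof.* Normalize the linear parts by $\ell_v^0(v)=1$. Suppose that $\ell_v^0(w)=0$ but $a=-\ell_w^0(v)\ne0$. Put
$$s=\ell_v,\qquad t_\theta=\ell_w+(1-\theta)as,\qquad v_\theta=v+\theta aw.$$
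Then $s$ is constant along $w$, and $t_\theta=(1-\theta)t_0+\theta t_1$ is constant along $v_\theta$. By (1.2) for $v$ and for $w$,
$$E\,a\psi(s)[\psi(t_0)-\psi(t_1)]=0.$$
The integrand is nonnegative, because $t_0-t_1=as$. Hence $\mu$ is carried by the two sets $C_\pm=\{\pm t_0>0,\ \pm t_1>0\}$.

Condition on the component of $X$ orthogonal to $v$ and $w$. Almost every conditional law $\nu$ is carried by $C_+\cup C_-$ and satisfies (1.2) for $v$, for $w$, and for all $v_\theta$ with rational $\theta\in[1/3,2/3]$. Fix such a $\nu$. It lives on a plane with coordinates $(t_0,t_1)$, and $\nu(C_-)=\alpha$, $\nu(C_+)=1-\alpha$.

On this plane $\ell_{v_\theta}-s$ is constant along $v_\theta$, so it is an affine function of $t_\theta$. It therefore does not change sign on at least one of the half-planes $\{\pm t_\theta>0\}$. Up to null sets these half-planes, and also $\{\pm t_0>0\}$, coincide with $C_\pm$. On the corresponding cone, $\psi(\ell_{v_\theta})-\psi(s)$ does not change sign and has integral zero by (1.2). So it vanishes there almost surely.

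One of the cones, say $C_+$, occurs for infinitely many $\theta$; the other case is symmetric. For these $\theta$, (1.2) gives
$$\int_{C_+}\psi(s)\exp\{-r[(1-\theta)t_0+\theta t_1]\}\,d\nu=0,\qquad r>0.$$
The integral is holomorphic in the strip $0<\operatorname{Re}\theta<1$, so it vanishes for all $\theta\in(0,1)$. Thus the signed measure $\psi(s)\nu|_{C_+}$ has zero Laplace transform. Since $\psi$ never vanishes, $\nu(C_+)=0$, a contradiction. ∎

The passage from a symmetric orthogonality relation to an inner product is classical; compare James [8] for normed spaces. We use the fundamental theorem of projective geometry (Artin [2], Theorem 2.26).

**ASSERTION 1.** *A bijection between real projective spaces of the same finite dimension, at least two, which maps collinear triples to collinear triples is induced by a linear isomorphism.*

**LEMMA 3.** *Let $p\ge3$ and assume* (ii). *After an invertible linear transformation of $X$,*
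$$\text{(1.2) holds with }\ \ell_v(x)=v\cdot x-c(v)\ \text{ for all unit vectors }v, \tag{2.1}$$
*where $c$ is a bounded Borel function.*

*Proof.* By Lemma 2, $H_v$ depends only on the line $Rv$. We check the assumptions of Assertion 1 for the map $Rv\mapsto H_v$.

If $H_v=H_{v'}$ with $v,v'$ independent, take a nonzero $w\in H_v$ in their span. Then $v,v'\in H_w$, so $w\in H_w$, which is impossible. If $w_1,\dots,w_{p-1}$ span a hyperplane $H$, any nonzero $v\in\bigcap H_{w_i}$ has $H_v=H$. Finally, if $v''$ lies in the span of $v,v'$, then $H_{v''}\supset H_v\cap H_{v'}$ by Lemma 2.

Hence $H_v=(Bv)^\perp$ for an invertible matrix $B$. By Lemma 2, $Bv$ and $B^Tv$ are proportional. They have the same nonzero scalar product with $v$, so they are equal. Thus $B$ is symmetric and, after a change of sign if necessary, positive definite. Replace $X$ by $B^{1/2}X$.

Any $\alpha$-quantile of $v\cdot X$ can now serve as $c(v)$. The smallest one is a bounded Borel function of $v$. ∎

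In Lemmas 4–6 we assume (2.1) and $p=3$. Call a unit vector $\xi$, and also the great circle orthogonal to it, *good* if
$$E\,|X|\,I_{\{|\xi\cdot X|\le L\}}<\infty\quad\text{for all }L>0.$$
The average of this expectation over the sphere is at most $L$. So almost every $\xi$ is good, and this will replace a moment assumption.

Let $\lambda_v$ be the image of the measure $\varrho(\ell_v)\mu$ under $P_v$. It is a nonzero measure on the plane $v^\perp$, and it is locally finite if $v$ lies on a good circle.

**LEMMA 4.** *Let $\xi$ be good, let $(v,w,\xi)$ be orthonormal, and put $v_\varepsilon=v\cos\varepsilon+w\sin\varepsilon$.*

(a) *The image $\kappa_\xi$ of $\lambda_v$ under $x\mapsto\xi\cdot x$ is locally finite and is the same for all unit $v\perp\xi$.*

(b) *Let $t\in[-\infty,\infty]$ be a limit point of $(c(v_\varepsilon)-c(v))/\varepsilon$ as $\varepsilon\downarrow0$. In the sense of distributions, $\partial_w\lambda_v\le0$ on $\{w\cdot x>t\}$ and $\partial_w\lambda_v\ge0$ on $\{w\cdot x<t\}$.*

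(c) *The function $c$ is Lipschitz on the great circle orthogonal to $\xi$.*

*Proof.* Write
$$s=\ell_v(X),\quad y=w\cdot X,\quad z=\xi\cdot X,\quad \eta=\tan\varepsilon,\quad t_\varepsilon=\frac{c(v_\varepsilon)-c(v)\cos\varepsilon}{\sin\varepsilon}.$$
Then $\ell_{v_\varepsilon}(X)/\cos\varepsilon=s+\eta(y-t_\varepsilon)$.

(a) Let $g\ge0$ be continuous with compact support. Since $\xi$ is good, $J(v)=E\varrho(\ell_v(X))g(z)$ is finite. The inequality $\varrho(s')\ge\psi(s)s'$ and (1.2) give
$$J(v_\varepsilon)/\cos\varepsilon\ \ge\ E\,\psi(s)[s+\eta(y-t_\varepsilon)]g(z)=J(v).$$
Divide an arc of length $\theta$ into $n$ equal parts. Since $\cos^n(\theta/n)\to1$, the value of $J$ at either end is at least its value at the other.

(b) The variable $y'=y-\eta s$ is constant along $v_\varepsilon$. For a smooth $\varphi\ge0$ with compact support, (1.2) for $v$ and $v_\varepsilon$ yields
$$E\,\psi(s)[\varphi(y,z)-\varphi(y',z)]=E\big[\psi\big((1+\eta^2)s+\eta(y'-t_\varepsilon)\big)-\psi(s)\big]\varphi(y',z).$$
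Along a suitable sequence $t_\varepsilon\to t$. If $\varphi$ is supported in $\{y>t\}$, the right-hand side is eventually nonnegative.

Divide by $\eta$. The integrand on the left is dominated by a multiple of $|s|I_{\{|z|\le L\}}$ for some $L$. In the limit we get $E\varrho(s)\partial_1\varphi(y,z)\ge0$, which is the first inequality. The second follows in the same way.

(c) Fix a smooth $g\ge0$ with compact support and $M=\int g\,d\kappa_\xi>0$. Let $\pi_{v,w}$ be the image of $\varrho(s)g(z)\mu$ under $y$. Its mass is $M$ by (a). Since $(|X|+\sup|c|)g(z)$ is integrable, there is an $L$ such that $\pi_{v,w}([-L,L])>M/2$ for all orthonormal $v,w\perp\xi$.

By (b), $\pi_{v,w}$ has a nondecreasing density on $(-\infty,t)$. If $t>4L$, it would also give mass more than $M/2$ to $[2L,4L]$, which is impossible. Similarly $t\ge-4L$. So all one-sided derived numbers of $c$ along the circle are bounded by $4L$ at every point, and (c) follows. ∎

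**LEMMA 5.** *Let $|v|=1$ and $m\in v^\perp$. Suppose that, for a dense set of unit vectors $w\perp v$, the circle through $v,w$ is good and $c$ has derivative $m\cdot w$ at $v$ in direction $w$. Then $\lambda_v$ is invariant under rotations about $m$. For every good $\xi\perp v$, the number $m\cdot\xi$ is the only centre of symmetry of $\kappa_\xi$.*

*Proof.* For these $w$, Lemma 4(b) gives $\partial_w\lambda_v\le0$ on $\{w\cdot(x-m)>0\}$. Let $V$ be a smooth vector field on $v^\perp\setminus\{m\}$ with $V(x)\cdot(x-m)>0$. Locally, $V$ is a combination with smooth positive coefficients of two such vectors $w$, both satisfying $w\cdot(x-m)>0$. Hence $V\cdot\nabla\lambda_v\le0$ off $m$.

Take $V(x)=\pm v\times(x-m)+\varepsilon(x-m)$ and let $\varepsilon\downarrow0$. The angular derivative of $\lambda_v$ vanishes, so $\lambda_v$ is rotation invariant about $m$. The choice $V(x)=x-m$ shows that off $m$ it has a density $\Lambda(|x-m|)$ with $\Lambda$ nonincreasing.

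Thus $\kappa_\xi$ is symmetric about $m\cdot\xi$. Its density at distance $d>0$ from this point is $\int\Lambda(\sqrt{d^2+r^2})\,dr$. This is finite, and by dominated convergence it tends to zero as $d\to\infty$. A second centre would make $\kappa_\xi$ periodic, hence zero, a contradiction. ∎

For the next assertion see Whitney [14], Theorem 1.

**ASSERTION 2.** *A measurable function on a bounded open set of $R^k$ which has partial derivatives almost everywhere coincides with a $C^1$ function outside a set of arbitrarily small measure.*

**LEMMA 6.** *There are $x_0\in R^3$ and $c_0\in R$ such that* (2.1) *holds with $c(v)=v\cdot x_0+c_0$.*

*Proof.* Choose two linearly independent poles such that almost all meridians through either of them are good. Off the great circle joining the poles, the two longitudes are smooth local coordinates. By Lemma 4(c), $c$ has partial derivatives almost everywhere in these coordinates.

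By Assertion 2, almost all of the sphere is covered by countably many sets $A_j$ on which $c$ equals a $C^1$ function $c_j$. Along a good circle, the derivatives of $c$ and $c_j$ agree at almost every point of $A_j$. By Fubini's theorem, almost every $v$ therefore satisfies the assumptions of Lemma 5 with some vector $m(v)$, and it does so for almost every $w\perp v$.

For almost every pair $v,v'$, their common unit normal $\xi$ is good. By Lemmas 4(a) and 5,
$$m(v)\cdot\xi=m(v')\cdot\xi.$$
So the lines $L_v=m(v)+Rv$ and $L_{v'}$ lie in one plane and, not being parallel, they meet.

Choose independent $v_1,v_2,v_3$ whose lines meet each other and meet almost every $L_v$. These three lines are not coplanar, so they pass through one point $x_0$. A line which met all three and missed $x_0$ would force them to be coplanar. Hence $m(v)=P_vx_0$ for almost every $v$.

On almost every great circle, $c(v)-v\cdot x_0$ is now Lipschitz with zero derivative almost everywhere, and so it is constant. Any two great circles meet, so the constant $c_0$ is common. Thus $P(v\cdot(X-x_0)<c_0)=\alpha$ for a dense set of $v$, and by (1.1) for all $v$. ∎

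**LEMMA 7.** *Let $p\ge2$ and $\alpha=1/2$. If* (2.1) *holds with $c\equiv0$, then $\mu$ is rotation invariant.*

*Proof.* Fix a two-dimensional subspace. Let $(r,\phi)$ be the polar coordinates of the projection of $X$ onto it, and let $Z$ be the orthogonal component of $X$. Apply (1.2) with $v=(-\sin\theta,\cos\theta)$ in this subspace and
$$g=(r\cos(\phi-\theta))^{i\tau}\,I_{\{\cos(\phi-\theta)>0\}}\,e^{i\zeta\cdot Z}.$$
Multiplying by $e^{in\theta}$ and integrating over $\theta$, we get
$$E\big[r^{i\tau}e^{in\phi}e^{i\zeta\cdot Z}\big]\int_0^{\pi/2}(\cos t)^{i\tau}\sin nt\,dt=0.$$
For $n\ne0$ the integral equals $\pm\int_0^1x^{i\tau}U_{|n|-1}(x)\,dx$, where $U_k$ is the Chebyshev polynomial of the second kind. This is a nonzero rational function of $\tau$. By continuity the expectation vanishes for all $\tau$, all $\zeta$ and all $n\ne0$.

So $\phi$ is uniform and independent of $(r,Z)$. Plane rotations generate all rotations. ∎

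For unequal parts we need the following case of the theorem of Lau and Rao [10].

**ASSERTION 3.** *Let $F\ge0$ be locally integrable on $[0,\infty)$, and let $\omega\ge0$ be integrable and positive on some interval. If $F(x)=\int_0^\infty F(x+y)\omega(y)\,dy$ for almost all $x\ge0$, then $F(x)=Ce^{ax}$ almost everywhere, for some constants $C,a$.*

**LEMMA 8.** *Let $p=3$ and $\alpha\ne1/2$. If* (2.1) *holds with $c\equiv c_0$, then $\mu$ is normal.*

*Proof.* The average $\bar\mu$ of all rotations of $\mu$ satisfies (1.1), and it satisfies (2.1) with the same constant. Under $\bar\mu$ the first two coordinates $(S,T)$ have a density $f(s^2+t^2)$. Since $P(S<c_0\mid T)=\alpha$, we have $b=|c_0|>0$ and
$$P(|S|>b\mid T)=q:=2\min\{\alpha,1-\alpha\}.$$
Put $F(x)=\int_0^\infty f(x+r)r^{-1/2}dr$. Then $F(t^2)$ is the density of $T$, so $F$ is locally integrable on $[0,\infty)$. The last display says that
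$$\int_{b^2}^\infty f(x+r)r^{-1/2}\,dr=qF(x)\quad\text{a.e.}$$
Inserting the elementary identity
$$r^{-1/2}=\int_{b^2}^r\frac{b}{\pi y\sqrt{y-b^2}}\,(r-y)^{-1/2}\,dy,\qquad r>b^2,$$
we obtain
$$qF(x)=\int_{b^2}^\infty F(x+y)\frac{b\,dy}{\pi y\sqrt{y-b^2}}.$$
By Assertion 3, $T$ is normal. Hence so is $\bar\mu$.

It remains to show that $\sigma=\mu-\bar\mu$ vanishes. The law of $|X|$ is the same under both measures, so $\mu$ has normal tails and every $\xi$ is good. By Lemma 5, each $\lambda_v$ is a finite measure, rotation invariant about $0$. Such a measure is determined by one marginal. By Lemma 4(a), every rotation $O$ therefore maps $\lambda_v$ to $\lambda_{Ov}$. It follows that $\mu$ and $\bar\mu$ have the same measures $\lambda_v$.

In the notation of the proof of Lemma 4, we have shown that
$$\int\psi(s)s^kg(y,z)\,d\sigma=0 \tag{2.2}$$
for $k=0,1$, all polynomials $g$ and all orthonormal frames. Suppose that (2.2) holds up to some $k\ge1$. Rotate the frame about $\xi$, so that $\dot s=y$, $\dot y=-(s+c_0)$ and $\dot z=0$. The function $\psi(s)s^k$ is locally Lipschitz and $\{s=0\}$ is null, so we may differentiate (2.2):
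$$\int\psi(s)\big[ks^{k-1}yg-c_0s^k\partial_1g-s^{k+1}\partial_1g\big]\,d\sigma=0.$$
Every polynomial has the form $\partial_1g$, so (2.2) holds for $k+1$.

All moments of $\psi(s)\sigma$ thus vanish. Its Fourier transform is entire, and consequently $\sigma=0$. ∎

**Proof of Theorem 1.** Under (iii) we may assume that $\mu$ is rotation invariant. Then $u^\perp$ is blind for the division with normal $u$, by reflection if $\alpha=1/2$ and by independence in the normal case. So (iii) implies (i). By Lemma 1, (i) implies (ii).

Assume (ii) and pass to the coordinates of Lemma 3. The projection of $X$ onto any three-dimensional subspace satisfies (1.1) and (2.1), so Lemma 6 applies to it.

If $\alpha\ne1/2$, each such projection is normal by Lemma 8, and hence $X$ is normal.

If $\alpha=1/2$, replacing $v$ by $-v$ shows that $v\cdot x_0\pm c_0$ are both medians, so we may take $c_0=0$. By Lemma 7 each three-dimensional projection is rotation invariant about some point. Its one-dimensional marginals are mixtures of uniform laws on concentric intervals, so their medians are unique. Therefore the median of $v\cdot X$ is linear in $v$ on every three-dimensional subspace, and hence on $R^p$. After a translation, Lemma 7 applies to $X$ itself. ∎

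We can now say when the largest number of divisions is needed. Let $N_\alpha(\mu)$ be the least number of $\alpha$-divisions having no common nonzero blind vector.

**THEOREM 2.** *Let $p\ge3$, and assume* (1.1) *and $E|X|<\infty$. Then $N_\alpha(\mu)\le p$, with equality if and only if condition* (iii) *of Theorem 1 holds.*

*Proof.* For the division with normal $u$ put $d(u)=E[\psi(u\cdot X-c)X]$. Every blind vector is orthogonal to $d(u)$. The map $d$ is continuous and $u\cdot d(u)=E\varrho(u\cdot X-c)>0$. As in Lemma 1, $d/|d|$ maps the sphere onto itself. Choosing $p$ divisions with independent vectors $d(u)$ gives $N_\alpha(\mu)\le p$.

Under (iii), condition (i) holds. Any $p-1$ subspaces of dimension $p-1$ have a common nonzero vector, so $N_\alpha(\mu)=p$.

If (iii) fails, so does (i). Then there are $u_1$ and $\delta\perp d(u_1)$ such that $\delta$ is not blind for the division with normal $u_1$. Choose $u_2,\dots,u_{p-1}$ so that $d(u_1),\dots,d(u_{p-1})$ span $\delta^\perp$. A common blind vector of these divisions is a multiple of $\delta$, and therefore zero. ∎

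## 3. EXAMPLES IN THE PLANE

In this section $p=2$ and $\alpha=1/2$.

**EXAMPLE 1.** The design specified in Example 1 of [13] is the uniform law on $[-1,1]^2$, divided by the diagonal $x_2=x_1$. By symmetry, $\delta=(1,1)$ is blind.

Divide instead by $x_2=kx_1$ with $0<k<1$. If $\delta\neq0$ is blind, then $\delta\cdot X$ has the same essential supremum in both halves. So the face of the square on which $\delta\cdot x$ is maximal meets the dividing line, and $\delta$ is a multiple of $(1,0)$. But $P(X_2<kX_1\mid X_1)=(1+kX_1)/2$ is not constant. Hence this single division has no nonzero blind vector.

**EXAMPLE 2.** We now show that the assumption $p\ge3$ in Theorem 1 cannot be dropped.

**THEOREM 3.** *There is a centrally symmetric law on $R^2$, with a density which is positive and continuous off the origin, which satisfies* (i) *and* (ii) *for $\alpha=1/2$ and is not elliptical.*

We first prescribe the median lines and then solve for the density. Let $[x,y]$ denote the determinant. For a small $\varepsilon>0$ put
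$$\Theta_0(\sigma)=\sigma+\varepsilon\sin6\sigma,\qquad W(\sigma)=\frac{\sqrt{1-36\varepsilon^2\cos^26\sigma}}{\cos(2\varepsilon\sin6\sigma)}.$$
The function $W$ is even and $\pi/2$-periodic; let $\bar W$ be its mean. Introduce the parameter $\theta=\bar W^{-1}\int_0^\sigma W$, and define
$$\Theta(\theta)=\Theta_0(\sigma),\qquad\gamma=(\Theta')^{-1/2}(\cos\Theta,\sin\Theta).$$
A shift of $\sigma$ by $\pi/2$ shifts $\theta$ by $\pi/2$, and $\Theta'=\Theta_0'\bar W/W$. With $b=-\log\bar W$ we obtain
$$\gamma(\theta+\pi)=-\gamma(\theta),\qquad[\gamma,\gamma']=1,\qquad[\gamma(\theta),\gamma(\theta+\pi/2)]=e^b. \tag{3.1}$$
Curves satisfying (3.1) are known. They are the self-Bäcklund curves with rotation number $\pi/2$ of Bialy, Bor and Tabachnikov [4], who relate them to Radon curves. Our task is to find a law for which $R\gamma(\theta+\pi/2)$ is the median line in direction $\gamma(\theta)$.

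For $|t|\le\pi/2$ define $K$ by
$$[\gamma(\theta),\gamma(\theta+t)]=e^{K(\theta,t)}\sin t.$$
Then $K$ is $\pi$-periodic in $\theta$, $K(-\theta,-t)=K(\theta,t)$, and $K(\theta,\pm\pi/2)=b$. Since $[\gamma,\gamma'']=0$, we have $K=t^2K_1$ with $K_1$ smooth. As $\varepsilon\to0$, $K_1$ tends to zero with all its derivatives. We assume that $|b|\le1/2$. The constants below do not depend on $\varepsilon$.

For real $\tau$ and $n=2,4,6,\dots$ put
$$a_\tau(t)=\operatorname{sgn}(t)|\sin t|^{i\tau}+(e^{i\tau b}-1)\frac{2t}{\pi},\qquad d_n(\tau)=n\int_0^{\pi/2}a_\tau(t)\sin nt\,dt.$$

**LEMMA 9.** *There is $\tau_0>0$ such that $M_n(\tau)=\tau/d_n(\tau)$ extends to a smooth function on $[-\tau_0,\tau_0]$ for every even $n\geq2$. On this interval $|M_n^{(j)}|\le C_j(\log n)^{k_j}$ for all $j\ge0$, with constants $C_j,k_j$ independent of $n$.*

*Proof.* For real $z\in(-1,1)$, integrate $(\sin t)^ze^{int}$ around the half-strip $0<\operatorname{Re}t<\pi/2$, $\operatorname{Im}t>0$, and take imaginary parts. Continuing analytically to $z=i\tau$, we find
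$$d_n(\tau)=\cosh\frac{\pi\tau}2\int_0^\infty\Big(\sinh\frac yn\Big)^{i\tau}e^{-y}dy-(-1)^{n/2}\Big[\int_0^\infty\Big(\cosh\frac yn\Big)^{i\tau}e^{-y}dy+e^{i\tau b}-1\Big].$$
Let $|\tau|\le1$. This formula gives $|d_n^{(j)}(\tau)|\le C_j\log^jn$.

Both $\log(y^{-1}\sinh y)$ and $\log\cosh y$ lie in $[0,y]$. Hence the two integrals equal $n^{-i\tau}\Gamma(1+i\tau)$ and $1$, up to errors $O(1/n)$. Moreover,
$$\cosh^2\frac{\pi\tau}2\;|\Gamma(1+i\tau)|^2=\frac{\pi\tau}2\coth\frac{\pi\tau}2.$$
Since $|e^{i\tau b}|=1$, it follows that
$$|d_n(\tau)|\ge c_1\tau^2-C/n\quad\text{for some }c_1>0. \tag{3.2}$$

If $n\equiv2\pmod4$, put $\tilde d_n=d_n$; then $\tilde d_n(0)=2$. If $4\mid n$, then $d_n(0)=0$, and we put $\tilde d_n(\tau)=d_n(\tau)/\tau=\int_0^1d_n'(r\tau)\,dr$. In this case $\tanh y\le y$ gives
$$|\tilde d_n(0)|=\Big|\int_0^\infty\log\tanh(y/n)\,e^{-y}dy-b\Big|\ge1.$$
In both cases $|\tilde d_n'|\le C\log^2n$. So $|\tilde d_n|\ge1/2$ for $|\tau|\le c_2/\log^2n$, with a small $c_2>0$.

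For the remaining $|\tau|\le1$, (3.2) gives $|\tilde d_n|\ge c_3/\log^4n$, provided that $n$ exceeds some $n_0$. Take $\tau_0=c_2/\log^2n_0$. On $[-\tau_0,\tau_0]$ a lower bound of this form then holds for all $n$. Differentiating $1/\tilde d_n$ completes the proof. ∎

Let $\mathscr C$ be the space of even, $\pi$-periodic, continuous complex functions, with the supremum norm.

**LEMMA 10.** *For small $\varepsilon$ there are $f_\tau\in\mathscr C$, $|\tau|\le\tau_0$, with $f_{-\tau}=\overline{f_\tau}$, such that for all $\theta$*
$$\int_{-\pi/2}^{\pi/2}\operatorname{sgn}(t)\,\big|[\gamma(\theta),\gamma(\theta+t)]\big|^{i\tau}f_\tau(\theta+t)\,dt=0. \tag{3.3}$$
*As $\varepsilon\to0$, the map $\tau\mapsto f_\tau$ tends to the constant $1$ in $C^2([-\tau_0,\tau_0];\mathscr C)$.*

*Proof.* Write (3.3) as $A_\tau f+\tau Q_\tau f=0$. Here $A_\tau$ and $Q_\tau$ integrate $f(\theta+t)$ over $|t|\le\pi/2$ against $a_\tau(t)$ and against
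$$q_\tau(\theta,t)=\operatorname{sgn}(t)|\sin t|^{i\tau}\,\frac{e^{i\tau K(\theta,t)}-1}{\tau}-\frac{e^{i\tau b}-1}{\tau}\cdot\frac{2t}\pi,$$
respectively. Since $q_\tau(-\theta,-t)=-q_\tau(\theta,t)$, the function $Q_\tau f$ is odd for $f\in\mathscr C$.

Because $K=t^2K_1$, the kernel $q_\tau$ is of class $C^1$ in $(\theta,t)$. Its derivatives of order at most two in $(\theta,t)$ and of order $j$ in $\tau$ are bounded by $o(1)(1+|\log|t||)^j$ as $\varepsilon\to0$. By (3.1) it vanishes at $t=\pm\pi/2$. With $\partial=\partial_\theta-\partial_t$ we therefore have
$$(Q_\tau f)''(\theta)=\int_{-\pi/2}^{\pi/2}\partial^2q_\tau(\theta,t)f(\theta+t)\,dt+\Big[\partial q_\tau(\theta,t)f(\theta+t)\Big]_{t=-\pi/2}^{t=\pi/2}.$$
So $Q_\tau$ is a smooth family of operators from $\mathscr C$ into the space $\mathscr H$ of odd $\pi$-periodic functions with square integrable second derivative. It tends to zero, together with each of its $\tau$-derivatives, as $\varepsilon\to0$.

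Next, $A_\tau1=0$, and $A_\tau$ maps $\cos n\theta$ to $-(2/n)d_n(\tau)\sin n\theta$. Define
$$B_\tau\Big(\sum h_n\sin n\theta\Big)=\sum\frac n2M_n(\tau)h_n\cos n\theta,$$
the sums being over even $n$. By the Schwarz inequality,
$$\sum n|M_n^{(j)}||h_n|\le\Big(\sum n^{-2}|M_n^{(j)}|^2\Big)^{1/2}\Big(\sum n^4|h_n|^2\Big)^{1/2}.$$
By Lemma 9, $B_\tau:\mathscr H\to\mathscr C$ is thus a smooth family, with bounds independent of $\varepsilon$. It satisfies $A_\tau B_\tau h=-\tau h$.

For small $\varepsilon$ define $f_\tau=(I-B_\tau Q_\tau)^{-1}1$ by the Neumann series. Applying $A_\tau$ to $f_\tau=1+B_\tau Q_\tau f_\tau$ gives (3.3). The convergence follows from the bounds above. Finally, replacing $\tau$ by $-\tau$ turns $q_\tau$ into $-\overline{q_\tau}$ and $M_n$ into $-\overline{M_n}$, so $f_{-\tau}=\overline{f_\tau}$. ∎

**Proof of Theorem 3.** Define the real continuous function
$$F(u,\theta)=\frac1{\tau_0}\int_{-\tau_0}^{\tau_0}\Big(1-\frac{|\tau|}{\tau_0}\Big)^2f_\tau(\theta)e^{-i\tau u}\,d\tau.$$
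With $1$ in place of $f_\tau$, this expression equals $4(\tau_0u-\sin\tau_0u)/(\tau_0u)^3$, which lies between two positive multiples of $(1+u^2)^{-1}$. Integrating twice by parts on each side of $\tau=0$, we see that $f_\tau-1$ contributes $o(1)(1+u^2)^{-1}$, uniformly in $u$ and $\theta$. Fix $\varepsilon>0$ so small that $F$ also lies between two positive multiples of $(1+u^2)^{-1}$.

Let $(U,\Phi)$ have density proportional to $F$ on $R\times[0,2\pi)$, and put $X=e^U\gamma(\Phi)$. Its law is centrally symmetric and has a positive continuous density off the origin.

For $v=\gamma(\theta)$ put $\ell_v(x)=[x,\gamma(\theta+\pi/2)]$ and $Z=[v,X]$. The event $Z>0$ means that $\Phi=\theta+t$ modulo $2\pi$ with $0<t<\pi$, and on this event $\ell_v(X)$ has the sign of $\cos t$. Consider
$$E\big[\operatorname{sgn}\ell_v(X)\,Z^{i\tau}I_{\{Z>0\}}\big].$$
Integrate first in $u$, by Fourier inversion, and shift $t\in(\pi/2,\pi)$ by $-\pi$. The expectation is zero for $|\tau|>\tau_0$, and for the other $\tau$ it is a multiple of the left-hand side of (3.3). So it vanishes for all $\tau$.

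By uniqueness of Fourier transforms, $E[\operatorname{sgn}\ell_v(X)g(Z)I_{\{Z>0\}}]=0$ for all bounded Borel $g$. Central symmetry gives the same on $\{Z<0\}$, and (ii) follows. Every halving line passes through the origin, so it is one of the lines $\{\ell_v=0\}$. This proves (i).

The median lines are unique because the density is positive. If the law were elliptical, all pairs $\gamma(\theta),\gamma(\theta+\pi/2)$ would be orthogonal for one inner product. The pairs with $\sigma=0$ and $\sigma=\pi/6$ are perpendicular in the usual sense. So the matrix of this inner product would have eigenvectors at angles $0$ and $\pi/6$, and would be scalar. But the pair with $\sigma=\pi/12$ encloses the angle $\pi/2-2\varepsilon$. ∎

## 4. CONCLUSIONS

Among designs with at least three regressors and no mass on hyperplanes, the elliptical ones are exactly those for which every halving checks a single linear combination of the slopes. Passing to unequal parts removes this property from every elliptical design except the normal one. For designs with a finite mean, it then also lowers the number of divisions needed below $p$.

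These are statements about populations. They describe what a comparison of residual densities can detect, whatever distance is used, and not how many observations it takes. Divisions which depend on the responses, such as that in Example 2 of [13], are not covered.

Two questions in the plane are left open. The law in Theorem 3 has no moment of positive order, and we do not know whether a moment assumption restores the characterization. Nor do we know whether, for $\alpha\ne1/2$, a non-normal planar law satisfying (1.1) can have linear $\alpha$-quantile regressions.
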